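\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[breakable]{tcolorbox}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newenvironment{tbox}{\begin{tcolorbox}[breakable,colback=white,arc=0pt,boxrule=0.8pt]}{\end{tcolorbox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\adv}{adv}
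\DeclareMathOperator{\tr}{tr}

\title{Less Room to Hide: Tight Multi-pass Streaming Bounds for\\ Pure Exploration in Low-Dimensional Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assadi and Wang [COLT'24] proved that a sample-optimal streaming algorithm needs $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ passes to find the best arm when the gap $\Delta$ is unknown. We ask how much of this bound survives when rewards are linear in $d$ features, so that discarded arms can still be sampled. With polylogarithmic memory, all of it survives once $d$ is about $\log(1/\Delta)$. In every fixed dimension $d\ge2$, exactly its square root survives: with $s\ge\mathrm{polylog}(1/\Delta)$ bits of memory and $\widetilde O(1/\Delta^2)$ samples, the pass complexity is $\Theta(1+\sqrt{\log(1/\Delta)/\log s})$. For instance-optimal sample budgets, the full bound holds already in the plane.
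\end{abstract}

\section{Introduction}

In pure exploration for multi-armed bandits (MABs), an algorithm pulls arms with unknown mean rewards until it can name the best one. In the streaming model of Assadi and Wang~\cite{AW20}, the $n$ arms arrive in sequence and only a few can be kept. The difficulty depends on whether the gap $\Delta$ between the two largest means is known. If it is, one pass and one stored arm give the optimal $O(n/\Delta^2)$ samples~\cite{AW20}. If it is not, one pass is insufficient~\cite{AW22}, and Jin et al.~\cite{JHTX21} obtain near-optimal sample complexity in $O(\log(1/\Delta))$ passes by repeatedly halving a guess for $\Delta$. Assadi and Wang~\cite{AW24} showed that halving is nearly optimal. With $o(n/\log^3(1/\Delta))$ stored arms, $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ passes are necessary, even if the sample budget is inflated by $\mathrm{polylog}(1/\Delta)$.

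Their proof uses arms that are unrelated, so that nothing can be learned about a discarded arm until it comes around again. Large collections of arms, however, are usually described by features. In a \emph{linear bandit}, an arm is a vector $x\in\mathbb R^d$ with mean reward $\ip{\theta}{x}$ for an unknown $\theta$. Then $d$ stored arms suffice to estimate every reward to any accuracy, and the natural budget is $C/\Delta^2$ with $C$ polynomial in $d$, up to logarithmic factors. Two passes suffice if $\Delta$ is known. For unknown $\Delta$, we are aware of no algorithm that improves on geometric guessing, and of no lower bound. This leads to the following question.
\begin{quote}
\emph{Can the lower bound of~\cite{AW24} be strengthened to algorithms that never lose access to an arm? If so, how small can the dimension be?}
\end{quote}

The lower bound does extend, but in low dimension the correct rate is different. Throughout, the algorithm knows only that $\Delta\ge2^{-L}$, features have $L$ bits of precision, and memory is measured in bits.

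\begin{result}[Informal version of Corollary~\ref{cor:lb}]\label{res:lb}
Let $d\ge2$, $s\ge L$ and $C\ge d$. An $s$-bit streaming algorithm that finds the best arm with $C/\Delta^2$ samples needs
\[
\Omega\Big(\min\Big\{\frac{L}{\log C},\ \sqrt{\frac{dL}{\log s}}\Big\}\Big)
\]
passes. This holds even if it may pull any vector at any time and store all samples for free.
\end{result}

Geometric guessing matches the first term (Remark~\ref{rem:simple}). A new algorithm matches the second term in every fixed dimension, so there the lower bound cannot be improved.

\begin{result}[Informal version of Theorem~\ref{thm:ub}]\label{res:ub}
For every $s\ge\poly(d,L)$, an $s$-bit streaming algorithm finds the best arm with $\poly(d)\cdot\Delta^{-2}\log\log(1/\Delta)$ samples and
\[
O\Big(d\sqrt{\frac{\log(1/\Delta)}{\log s}}+d^2\min\{d,\log s\}\Big)
\]
passes, regardless of the number of arms.
\end{result}

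A $\log\log(1/\Delta)$ factor is the usual price of an unknown gap, even for two arms~\cite{JMNB14}. Our last result shows that Result~\ref{res:ub} does not extend to the instance-optimal sample complexity $\rho$ of~\cite{SLM14,FJJR19}, defined in Section~\ref{sec:model}.

\begin{result}[Informal version of Corollary~\ref{cor:inst}]\label{res:inst}
For $d=2$ and $s\ge L$, an $s$-bit streaming algorithm that finds the best arm with $C\rho$ samples needs $\Omega(L/\log(Cs))$ passes.
\end{result}

Table~\ref{tab} summarizes the consequences. For budgets of the form $C/\Delta^2$, the smallest dimension in which the bound of~\cite{AW24} holds is between $\Omega(\sqrt L/\log L)$ and $O(L/\log L)$. We do not locate it exactly, because the leading terms of Results~\ref{res:lb} and~\ref{res:ub} differ by a factor $\sqrt d$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Dimension & Samples & Passes\\
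\midrule
fixed $d\ge2$ & $C/\Delta^2$ & $\Theta(\sqrt{L/\log L})$\\
$d=o(\sqrt L/\log L)$ & $C/\Delta^2$ & $o(L/\log L)$\\
$L/\log L\le d\le\poly(L)$ & $C/\Delta^2$ & $\Theta(L/\log L)$\\
$d=2$ & $C\rho$ & $\Omega(L/\log L)$\\
\bottomrule
\end{tabular}
\caption{Passes for an unknown gap $\Delta\ge2^{-L}$, when $s$ and $C$ are large enough polynomials in $L$.}\label{tab}
\end{table}

\subsection{Our Techniques}

\paragraph{The lower bound.} We keep the outline of~\cite{AW24}. The stream has $J$ batches, batch $j$ may contain an arm that leads by about $\eta_j$, and the batches arrive in the order $J,\dots,1$. An algorithm must rule out batch $j$ before it can afford the samples that matter for batch $j+1$.

What changes is the reason a batch has to be read again. We encode digits $a_1,\dots,a_J$ in $\theta$ at decreasing scales $\delta_1,\dots,\delta_J$. The digit $a_j$ selects which of $\poly(s)$ candidates in batch $j$ would be the best arm if it were present. Until $a_j$ is known, the algorithm cannot tell which candidate's presence to remember.

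The square root comes from the geometry. In the plane, arms are lines over the interval of possible values of $\theta$. Lines that win on different subintervals need different slopes, so each level shrinks the range of slopes by a factor $\poly(s)$. The lead at level $j$ is therefore only $\eta_j=s^{-\Theta(j)}\delta_j$. The next digit must be hidden below this lead, so $\delta_{j+1}\ll\eta_j$. Hence $J$ levels use a precision of $s^{-\Theta(J^2)}$.

\paragraph{The algorithm.} More samples are safe once the algorithm has a \emph{certificate} that $\Delta$ is small. If it can guess $\theta$ far more accurately than its samples justify, one pass evaluates the gap at the guess. This value remains a certificate for as long as later samples agree with the guess.

We obtain such guesses from the arms themselves, since nearly tied arms give linear equations for $\theta$. We round the surviving arms to a grid of width $2^{-\Theta(\omega)}$ and sample occupied cells. Either some sampled tuple predicts $\omega$ further bits of all relevant reward differences, or a potential function drops. In fixed dimension, it can drop only $O(\omega/\log s)$ times. Running all dyadic values of $\omega$ together gives $O(\omega/\log s+L/\omega)$ passes for the best $\omega$.

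\subsection{Related Work}

The closest work is~\cite{AW24}. Neither lower bound formally implies the other: theirs counts stored arms, while ours counts bits and places no restriction on sampling. Karpov and Wang~\cite{KW25} study unrelated arms with a known gap and an instance-sensitive budget, and~\cite{AKP22,HYZ24} study multi-pass regret. Rounds of adaptive sampling are studied in~\cite{TZZ19,TD25,JZZ25}, and together with bit memory in~\cite{HLZH26}. In our setting sampling is fully adaptive, and only access to the list of arms is limited.

Recursively nested convex curves appear in lower bounds for streaming linear programming~\cite{CC07,AKZ19}, where the parameter is the number of constraints and there is no sampling. Our algorithm uses several known tools: barycentric spanners~\cite{AK04} (see~\cite{WY22} for streaming relatives), sampling of distinct rounded points~\cite{CGW25}, volume sampling~\cite{DRVW06}, and a rescaling step modeled on the iteration for Lewis weights~\cite{Lew78,CP15}.

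\section{Preliminaries}

\paragraph{Notation.} Logarithms are in base two. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The best arm is $x^*$, and $\reg(x)=\ip{\theta}{x^*-x}$.

\subsection{The Multi-pass Streaming Linear Bandits Model}\label{sec:model}

Let $d,L\ge2$. An instance in $\cI(d,L)$ consists of a vector $\theta$ and a finite sequence of at least two arms, all in the unit ball of $\mathbb R^d$. The coordinates of the arms are integer multiples of $2^{-L}$. The best arm occurs once, and its mean exceeds the next largest by $\Delta\ge2^{-L}$. A pull of $x$ returns an independent sample from $N(\ip{\theta}{x},1)$.

The algorithm knows $d$ and $L$, and reads the arms in the same order in each pass. It carries at most $s$ bits from one arrival to the next, and it may pull the arriving arm or any arm it has stored. As in~\cite{AW24}, local computation is not charged. After its last pass it outputs an arm. When we speak of a $P$-pass algorithm, one that finishes early idles through the remaining passes.

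\paragraph{Unrestricted algorithms.} Our lower bounds allow more. An \emph{unrestricted} algorithm may at any time buy the next entry of an i.i.d.\ sequence $Y_1,Y_2,\dots\sim N(\theta,I_d)$, at the cost of one sample. It may reread purchased entries and its random string for free. It can simulate a pull of any $x$ in the unit ball by adding $N(0,1-\|x\|^2)$ noise to $\ip{Y_i}{x}$.

\paragraph{Instance-optimal budgets.} For a distribution $\lambda$ on the arms, let $A_\lambda=\E_{x\sim\lambda}[xx^\top]$. Define
\[
\rho=\inf_\lambda\max_{x\ne x^*}\frac{(x^*-x)^\top A_\lambda^{-1}(x^*-x)}{\reg(x)^2}.
\]
Up to logarithmic factors, this is the offline sample complexity of the instance~\cite{SLM14,FJJR19}.

\subsection{Standard Tools}\label{sec:tools}

The algorithm uses three standard facts, which we prove in Appendix~\ref{app}.

\begin{lemma}\label{lem:span}
Given a stream of vectors in $[-1,1]^D\cap\frac1U\mathbb Z^D$, one can maintain a subset $W$ of $O(D^2\log(2DU))$ of them such that every vector seen so far is a combination of at most $D$ members of $W$ with coefficients in $[-2,2]$.
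\end{lemma}

\begin{lemma}\label{lem:sample}
Consider a stream, with repetitions, over a universe of size $N$ with known positive weights. Two passes and $O(\log^2(N/\beta))$ bits suffice to sample one of the distinct elements of the stream with probability proportional to its weight, up to total variation distance $\beta$.
\end{lemma}

\begin{lemma}\label{lem:det}
If $A,B$ are positive semidefinite $D\times D$ matrices of trace at most $D+1$, then $|\det A-\det B|\le8D\|A-B\|$ and $\lambda_{\min}(A)\ge\det(A)/8$.
\end{lemma}

\section{Main Results}\label{sec:main}

We begin with the hard distribution. Its parameters are positive integers $J,g,h,k,q$ with $J,q\ge2$, $g\le J\le gh$ and $g(k+1)\le d$, together with scales $\delta_1,\dots,\delta_J$. Let $\Lambda$ be the least power of two that is at least $100kq^2$. The scales are powers of two with
\[
\delta_1\le1/(J\Lambda)\qquad\text{and}\qquad\delta_{j+1}\le\delta_j/\Lambda,
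\]
and we set $\delta_{J+1}=0$. Split the \emph{levels} $1,\dots,J$ into $g$ nonempty intervals of length at most $h$, called \emph{groups}. If $j$ is the $r$-th level of its group, let
\[
\sigma_j=\Lambda^{-r}\qquad\text{and}\qquad\eta_j=\sigma_j\delta_j.
\]
A \emph{digit} is an element of $\{0,\dots,q-1\}^k$. A \emph{node} $v$ of level $j$ assigns a digit $v_i$ to each level $i\le j$ in the group of $j$. It defines an affine function on $\mathbb R^k$,
\begin{equation}\label{eq:ell}
\ell_v(u)=\sum_{i\le j}f_i(v,u),\qquad
f_i(v,u)=\sigma_i\Big(2\Big\langle v_i,\ u-\sum_{i'<i}\delta_{i'}v_{i'}\Big\rangle-\delta_i\|v_i\|^2\Big),
\end{equation}
where all indices range over that group.

\begin{tbox}
\textbf{Distribution $\cD$.}
\begin{enumerate}[leftmargin=*]
\item Draw independent uniform digits $a_1,\dots,a_J$ and a uniform level $\tau$. The \textbf{special node} of a level is the one that agrees with $a$.
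\item For each group $\gamma$, let $u^\gamma=\sum_{i\in\gamma}\delta_ia_i$. Let $\phi^\gamma=\ell_v(u^\gamma)$, where $v$ is the special node of the last level of $\gamma$. Set
\[
\theta=\tfrac12\big(1;\ u^1,\dots,u^g;\ \phi^1-\phi^2,\dots,\phi^1-\phi^g\big).
\]
\item For a node $v$ of level $j$ in group $\gamma$, define $x_v$ as follows. The vector $2x_v$ has $\ell_v(0)+\eta_j/2$ in the first coordinate, $\nabla\ell_v$ in the coordinates of $u^\gamma$, a one in the coordinate of $\phi^1-\phi^\gamma$ if $\gamma>1$, and zeros elsewhere. All vectors are padded with zeros to dimension $d$.
\item For each level $j$, draw a uniform function $Z_j$ from digits to $\{0,1\}$. Then overwrite $Z_j(a_j)$ with $1$ if $j=\tau$, and with $0$ otherwise.
\item Let $e_0,e_1$ be the first two coordinate vectors. \textbf{Batch} $B_j$ has one arm for each node $v$ of level $j$, in lexicographic order. This arm is $x_v$ if $Z_j(v_j)=1$, and the filler $-e_0$ otherwise.
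\item The stream consists of the two fillers $-e_0$ and $(e_1-e_0)/2$, followed by $B_J,B_{J-1},\dots,B_1$.
\end{enumerate}
\end{tbox}

The stream is a function of $Z_1,\dots,Z_J$, and $\theta$ is a function of $a_1,\dots,a_J$. Section~\ref{sec:geom} establishes the following properties.

\begin{lemma}\label{lem:inst}
Every instance drawn from $\cD$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item The vector $\theta$ and all arms lie in the unit ball. The coordinates of the arms are integer multiples of $\frac14\min_j\eta_j$.
\item The $J$ special nodes have distinct vectors $x_v$. The one of level $\tau$ is the best arm, and $\Delta\ge\eta_\tau/10$.
\item For each $j$ there is a vector $\theta^{(j)}$, depending only on $a_1,\dots,a_j$, with $\|\theta-\theta^{(j)}\|\le J\Lambda\delta_{j+1}/50$.
\item If $d=2$, then $\rho\le11\Lambda^2/\delta_\tau^2$.
\end{enumerate}
\end{lemma}

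Our main technical theorem says that each pass handles only one of the $J$ possible values of $\tau$.

\begin{theorem}\label{thm:lb}
Let $0=T_0<T_1<\dots<T_J$ be integers such that
\begin{equation}\label{eq:cond}
T_j\cdot(J\Lambda\delta_{j+1}/50)^2\le J^{-3}\ \text{ for all }j,\qquad\text{and}\qquad q^k\ge8J^2P(s+\log T_J+1).
\end{equation}
On $\cD$, the probability that an unrestricted $P$-pass $s$-bit algorithm outputs the best arm and uses at most $T_\tau$ samples is at most $(P+3)/J$.
\end{theorem}

Results~\ref{res:lb} and~\ref{res:inst} follow from two choices of the scales.

\begin{corollary}[Formalization of Result~\ref{res:lb}]\label{cor:lb}
There is a universal $c>0$ with the following property. Let $d\ge2$, $s\ge L$ and $C\ge d$ be integers. Suppose that on every instance in $\cI(d,L)$, with probability at least $1/2$, an unrestricted $P$-pass $s$-bit algorithm outputs the best arm and uses at most $C/\Delta^2$ samples. Then $P\ge c\min\{L/\log C,\sqrt{dL/\log s}\}$.
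\end{corollary}

\begin{proof}
Suppose that $P\ge1$ is smaller, and let $J=10P$. For small $c$, this forces $L$ to be large, $\log C\le L$, and $J\le L\le s$. Put $Q=4J^3s$, so that $\log Q=O(\log s)$, and choose
\[
g=\min\{J,\lfloor d/2\rfloor\},\quad h=\lceil J/g\rceil,\quad k=\min\{\lfloor d/g\rfloor-1,\lceil\log Q\rceil\},\quad q=\lceil Q^{1/k}\rceil.
\]
Let $K$ be the least power of two that is at least $CJ^3$. Starting from $\eta_0=1$, set $\delta_j=\eta_{j-1}/(K\Lambda)$ and $T_j=100C/\eta_j^2$ for $1\le j\le J$. The first condition in~\eqref{eq:cond} holds because $CJ^2/(25K^2)\le J^{-3}$.

We next bound the precision. By construction,
\[
\log(1/\eta_J)\le J\log K+2Jh\log\Lambda.
\]
Since $\lfloor d/g\rfloor-1\ge d/(3g)$, we have $\log\Lambda=O(\log(2k)+(g/d)\log s)$. Also $gh\le2J$. Therefore
\[
\log(1/\eta_J)=O\big(J\log C+J\log J+Jh\log(2k)+(J^2/d)\log s\big).
\]
The outer terms dominate the middle two. Indeed, $J\log J$ is at most $J\log C$ if $J\le d$, and at most $(J^2/d)\log s$ otherwise. If $h=1$, then $Jh\log(2k)=O(J\log C)$. If $h>1$, then $g=\lfloor d/2\rfloor$, so $k\le2$ and $h=O(J/d)$.

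Hence $\log(1/\eta_J)=O(cL)$, which is at most $L-4$ for small $c$. By Lemma~\ref{lem:inst}, the instances lie in $\cI(d,L)$ and satisfy $C/\Delta^2\le T_\tau$. Moreover $\log T_J+1\le3L\le3s$, so the second condition in~\eqref{eq:cond} follows from $q^k\ge Q\ge32J^2Ps$. Theorem~\ref{thm:lb} bounds the success probability by $(P+3)/(10P)<1/2$, a contradiction.
\end{proof}

\begin{corollary}[Formalization of Result~\ref{res:inst}]\label{cor:inst}
There is a universal $c>0$ with the following property. Let $s\ge L$ and $C\ge1$ be integers. Suppose that on every instance in $\cI(2,L)$, with probability at least $1/2$, an unrestricted $P$-pass $s$-bit algorithm outputs the best arm and uses at most $C\rho$ samples. Then $P\ge cL/\log(Cs)$.
\end{corollary}

\begin{proof}
Suppose that $P\ge1$ is smaller, and define $J,Q,K$ as above. Take $g=k=1$, $h=J$, $q=Q$, $\delta_j=(K\Lambda^2)^{-j}$ and $T_j=11C\Lambda^2/\delta_j^2$. The first condition in~\eqref{eq:cond} holds because $11CJ^2/(2500K^2)\le J^{-3}$. For small $c$,
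\[
\log(1/\eta_J)=J\log(K\Lambda^3)=O(P\log(Cs))\le L-4.
\]
Since $T_J\le11C/\eta_J^2$, the second condition holds as before. By Lemma~\ref{lem:inst}, the instances lie in $\cI(2,L)$ and satisfy $C\rho\le T_\tau$. Theorem~\ref{thm:lb} again gives a contradiction.
\end{proof}

\begin{remark}
The instances of Corollary~\ref{cor:lb} are not large. For fixed $d$ they have $s^{O(P)}=2^{O(\sqrt{L\log s})}$ arms. If $d\ge J(\lceil\log Q\rceil+1)$, then $h=1$ and $q=2$, and they have $n=O(P^4s)$ arms. So in dimension $O(L\log n)$, the bound applies to memories of $\Omega(n/L^4)$ bits. Taking $J$ to be a larger multiple of $P$ extends both corollaries to any constant success probability, and Markov's inequality extends them to expected sample bounds.
\end{remark}

Finally, we state the upper bound.

\begin{theorem}[Formalization of Result~\ref{res:ub}]\label{thm:ub}
There is a universal $c'$ such that for all $s\ge(dL)^{c'}$, some $s$-bit streaming algorithm has the following guarantee. On every instance in $\cI(d,L)$, with probability at least $0.99$, it outputs the best arm after $d^{O(1)}\Delta^{-2}\log\log(8/\Delta)$ pulls and
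\[
O\Big(d\sqrt{\log(4/\Delta)/\log s}+d^2\min\{d,\log s\}\Big)
\]
passes.
\end{theorem}

Together with Corollary~\ref{cor:lb}, this shows that for fixed $d\ge2$, the pass complexity on $\cI(d,L)$ is $\Theta(1+\sqrt{L/\log s})$. This holds for every $s\ge(dL)^{c'}$ and every $C$ between a large constant times $\log L$ and $2^{\sqrt{L\log s}}$.

\section{Auxiliary Lemmas for the Hard Instances}\label{sec:geom}

Let $R=q\sqrt k$. Digits and differences of digits have norm at most $R$, and $R\le R^2\le\Lambda/100$. In the next two lemmas we fix a group $\gamma$, write $u=u^\gamma$ and $\phi=\phi^\gamma$, and let all levels range over $\gamma$.

\begin{lemma}\label{lem:terms}
If a node $v$ has level at least $i$ and agrees with $a$ before level $i$, then
\[
\big|f_i(v,u)-\eta_i(\|a_i\|^2-\|v_i-a_i\|^2)\big|\le0.04\,\eta_i
\qquad\text{and}\qquad
\sum_{r>i}|f_r(v,u)|\le0.1\,\eta_i.
\]
\end{lemma}

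\begin{proof}
We have $u-\sum_{i'<i}\delta_{i'}v_{i'}=\delta_i(a_i+z)$ with $\|z\|\le2R/\Lambda$. Thus
\[
f_i(v,u)=\eta_i\big(\|a_i\|^2-\|v_i-a_i\|^2+2\ip{v_i}{z}\big),
\]
and $|2\ip{v_i}{z}|\le4R^2/\Lambda\le0.04$. For $r>i$, we have $\|u-\sum_{i'<r}\delta_{i'}v_{i'}\|\le2R\delta_i$, so $|f_r(v,u)|\le5R^2\sigma_r\delta_i$. Summing over $r$ gives at most $10R^2\eta_i/\Lambda\le0.1\eta_i$.
\end{proof}

For a node $v$ of level $j$, let $\adv(v)=\ell_v(u)-\phi+\eta_j/2$. The definitions of $\theta$ and $x_v$ give
\begin{equation}\label{eq:reward}
\ip{\theta}{x_v}=\tfrac14\big(\phi^1+\adv(v)\big).
\end{equation}

\begin{lemma}\label{lem:adv}
Let $v$ have level $j$. If $v$ is special, then $0.4\eta_j\le\adv(v)\le0.6\eta_j$. If $v$ first differs from $a$ at level $i$, then $\adv(v)\le-0.2\eta_i$.
\end{lemma}

\begin{proof}
Let $\bar v$ be the special node of the last level of the group, so that $\phi=\ell_{\bar v}(u)$. If $v$ is special, then $\phi-\ell_v(u)=\sum_{r>j}f_r(\bar v,u)$. This has absolute value at most $0.1\eta_j$ by Lemma~\ref{lem:terms}.

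Otherwise, the terms before level $i$ cancel in $\ell_v(u)-\ell_{\bar v}(u)$. Applying Lemma~\ref{lem:terms} to both nodes gives
\[
\ell_v(u)-\phi\le-\eta_i\|v_i-a_i\|^2+0.28\eta_i\le-0.72\eta_i.
\]
Since $\eta_j\le\eta_i$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inst}]
We start with (iii). Substituting $u^\gamma$ in~\eqref{eq:ell} and collecting terms gives
\[
\phi^\gamma=\sum_{i\in\gamma}\delta_i\Big(\sigma_i\|a_i\|^2+2\sum_{i'\in\gamma,\,i'<i}\sigma_{i'}\ip{a_{i'}}{a_i}\Big).
\]
Each bracket lies in $[0,4R^2/\Lambda]\subseteq[0,0.04]$. Hence $\theta=\frac12e_0+\sum_{i=1}^J\delta_i\xi_i$, where $\xi_i$ depends only on $a_1,\dots,a_i$ and $\|\xi_i\|\le RJ$. Let $\theta^{(j)}$ be this expansion truncated after $i=j$. Then $\|\theta-\theta^{(j)}\|\le2RJ\delta_{j+1}\le J\Lambda\delta_{j+1}/50$.

For (i), the case $j=0$ gives $\|\theta-\frac12e_0\|\le1/50$. From~\eqref{eq:ell},
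\begin{equation}\label{eq:small}
\|\nabla f_i(v,\cdot)\|\le2R\sigma_i\qquad\text{and}\qquad|f_i(v,0)|\le5R^2\delta_1\sigma_i\le\sigma_i/20.
\end{equation}
Summing over $i$ shows that $\|x_v\|\le1$. The coefficients of $f_i(v,\cdot)$ are integer combinations of powers of two that are at least $\eta_i$. This gives the claim on coordinates.

For (ii), special nodes in one group have different rewards by Lemma~\ref{lem:adv}. Those in different groups differ in an indicator coordinate. The only special node present in the stream is that of level $\tau$, and by~\eqref{eq:reward} its reward is at least $\phi^1/4+\eta_\tau/10$. Every other node present has reward below $\phi^1/4$. The fillers have reward at most $-1/5$, while $\phi^1\ge0$.

For (iv), note that $d=2$ forces a single group. Let $x_v\ne x^*$ be in the stream. Let $i$ be the smaller of $\tau$ and the first level at which $v$ differs from $a$. Lemma~\ref{lem:adv} gives $\reg(x_v)\ge\eta_i/20$. Both $v$ and the best node have level at least $i$, and they agree before level $i$. So~\eqref{eq:small} gives
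\[
\|x^*-x_v\|\le\tfrac12\big(4R\sigma_i+\sigma_i/5+\eta_i/2\big)\le3R\sigma_i.
\]
Thus $\|x^*-x_v\|/\reg(x_v)\le60R/\delta_i\le\Lambda/\delta_\tau$. For a filler, this ratio is at most $10\le\Lambda/\delta_\tau$. Finally, if $\lambda$ is uniform on the first two arms, then $A_\lambda$ has least eigenvalue $(3-\sqrt5)/8>1/11$.
\end{proof}

\section{The Multi-Pass Lower Bound: Proof of Theorem~\ref{thm:lb}}

\paragraph{Additional notation.} We stop the algorithm if it asks for more than $T_J$ samples, and regard its sample count as infinite from then on. In the \emph{ideal experiment}, for each $j$, the samples numbered $T_{j-1}+1,\dots,T_j$ have mean $\theta^{(j)}$ instead of $\theta$. Let $\Pr_j$ denote probability in the ideal experiment given $\tau=j$. Let $\Pr_0$ refer to the same experiment with $Z_i(a_i)=0$ for every $i$.

A pass \emph{checks} level $j$ if the sample count is at most $T_j$ when the pass enters $B_j$, and exceeds $T_{j-1}$ when it leaves $B_j$. Let $\cE_j$ be the event that at least one of the following holds:
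\begin{itemize}
\item some pass checks level $j$;
\item the algorithm uses at most $T_j$ samples and outputs the vector of the special node of level $j$.
\end{itemize}

\paragraph{The strategy of the proof.} When $\tau=j$, success implies $\cE_j$. We show that few of these events can hold together, and that $\cE_j$ is almost as likely under $\Pr_0$ as under $\Pr_j$.

\begin{lemma}\label{lem:few}
In every execution, at most $P+1$ of the events $\cE_1,\dots,\cE_J$ hold.
\end{lemma}

\begin{proof}
Suppose a pass checks level $j$, and let $j'<j$. The pass enters $B_{j'}$ after it leaves $B_j$. By then the count exceeds $T_{j-1}\ge T_{j'}$, so the pass does not check $j'$. Thus each pass checks at most one level. By Lemma~\ref{lem:inst}(ii), the output accounts for at most one more event.
\end{proof}

\begin{lemma}\label{lem:index}
For every level $j$, we have $\Pr_j(\cE_j)\le\Pr_0(\cE_j)+1/J$.
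\end{lemma}

\begin{proof}
Fix the algorithm's random string, the Gaussian noise in all samples, and $(a_i,Z_i)$ for all $i\ne j$. These have the same law under both measures and are independent of $(a_j,Z_j)$. Under $\frac12(\Pr_0+\Pr_j)$, the digit $a_j$ and the function $Z_j$ are independent and uniform. The two measures are obtained by conditioning on $Z_j(a_j)=0$ and on $Z_j(a_j)=1$.

Let $\Pi$ list the memory and the sample count at each exit from $B_j$ at which the count is at most $T_{j-1}$. The first $T_{j-1}$ samples do not depend on $a_j$. Hence $\Pi$ is a function of $Z_j$ alone. Its entropy satisfies $H(\Pi)\le P(s+\log T_J+1)$.

We claim that $(\Pi,a_j)$ determines whether $\cE_j$ holds. Knowing $a_j$, we know all the samples. We can therefore simulate the algorithm outside $B_j$, and use the entries of $\Pi$ to skip over $B_j$.
\begin{itemize}
\item If $\Pi$ has $P$ entries, then no pass checks $j$. The simulation yields the output and the final count.
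\item Otherwise, simulate up to the entry into $B_j$ in the first pass not covered by $\Pi$. No earlier pass checks $j$, and this pass leaves $B_j$ with a count above $T_{j-1}$. If the count at entry is at most $T_j$, then $\cE_j$ holds. If it is larger, neither alternative in $\cE_j$ can occur.
\end{itemize}

The rest is the usual argument for the Index problem (cf.~\cite{KNR99}). With expectations under the mixture, and $\alpha$ ranging over digits,
\begin{align*}
{\Pr}_j(\cE_j)-{\Pr}_0(\cE_j)&=2\,\E\big[\mathbf 1_{\cE_j}\cdot(2Z_j(a_j)-1)\big]\\
&\le\frac2{q^k}\sum_\alpha\E\,\big|\E[2Z_j(\alpha)-1\mid\Pi]\big| \tag{by the claim}\\
&\le\frac2{q^k}\sum_\alpha\sqrt{2I(Z_j(\alpha);\Pi)} \tag{Pinsker and Jensen}\\
&\le2\sqrt{2H(\Pi)/q^k}.
\end{align*}
The last step uses Cauchy--Schwarz and $\sum_\alpha I(Z_j(\alpha);\Pi)\le H(\Pi)$, which holds because the bits $Z_j(\alpha)$ are independent. By~\eqref{eq:cond}, the bound is at most $1/J$. Averaging over the fixed variables finishes the proof.
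\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Lemmas~\ref{lem:few} and~\ref{lem:index}, the success probability in the ideal experiment is at most
\[
\frac1J\sum_j{\Pr}_j(\cE_j)\le\frac1J\sum_j{\Pr}_0(\cE_j)+\frac1J\le\frac{P+2}J.
\]
For a fixed instance, the KL divergence (in nats) between the real and ideal sequences of $T_J$ samples is at most $\frac12\sum_jT_j\|\theta-\theta^{(j)}\|^2$. By Lemma~\ref{lem:inst}(iii) and~\eqref{eq:cond}, this is at most $1/(2J^2)$. By Pinsker's inequality, returning to the real samples adds at most $1/J$ to the success probability.
\end{proof}

\section{The Multi-Pass Algorithm: Proof of Theorem~\ref{thm:ub}}

The notation of this section is independent of the lower bound. Let $D=d+1$, and let $\kappa=8^b\ge(10dL)^3$ for an integer $b$. The algorithm will use $\kappa^{O(1)}$ bits.

\subsection{Estimates and Certificates}\label{sec:cert}

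\paragraph{Changing coordinates.} In the first pass, apply Lemma~\ref{lem:span} to the arms. From the resulting set, choose a basis $z_1,z_2,\dots$ of its span with maximum volume. Members of the set have coefficients in $[-1,1]$ in this basis, so every arm has coefficients in $[-2d,2d]$. We store these at most $d$ arms and pull no others.

From now on, represent an arm by its coefficient vector divided by $2d$, and represent $\theta$ by $(2d\ip{\theta}{z_i})_i$. Pad both with zeros to length $d$. Rewards are unchanged. By Cramer's rule, the arms now lie in $[-1,1]^d\cap\frac1U\mathbb Z^d$ with $\log U=O(d(L+\log d))$.

\paragraph{Estimates.} For each \emph{level} $t\ge0$, let $\eps_t=8^{-t}$. Pull each $z_i$ afresh $O(d^4\eps_t^{-2}\log(d(t+2)))$ times. Multiply the empirical means by $2d$, clip them to $[-2d,2d]$, and round them to multiples of $\eps_t/(2d)$. Call the result $\theta_t$. By Gaussian tail bounds and a union bound, with probability at least $0.995$,
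\begin{equation}\label{eq:est}
\|\theta_t-\theta\|_1\le\eps_t\qquad\text{for all }t\ge0.
\end{equation}
For the analysis, we draw the whole sequence $(\theta_t)$ in advance and fix an outcome satisfying~\eqref{eq:est}. The algorithm pays only for the estimates it computes. The \emph{active arms} at level $t$, counted with multiplicity, are
\[
A_t=\{x:\ip{\theta_t}{x}\ge\max_y\ip{\theta_t}{y}-3\eps_t\}.
\]
By~\eqref{eq:est},
\begin{equation}\label{eq:active}
\{x:\reg(x)\le\eps_t\}\subseteq A_t\subseteq\{x:\reg(x)\le5\eps_t\}.
\end{equation}
In particular, $x^*\in A_{t+1}\subseteq A_t$.

\paragraph{Certificates.} For a set $X$ of arms, let $\wid_X(z)=\max_{x,y\in X}\ip{z}{x-y}$. This is a seminorm bounded by $2\|z\|_1$. Let $\gap_X(v)$ be the difference between the two largest values of $\ip{v}{\cdot}$ on $X$. Passing from $v$ to $v'$ shifts all these values by amounts in an interval of length $\wid_X(v-v')$, so
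\begin{equation}\label{eq:lip}
|\gap_X(v)-\gap_X(v')|\le\wid_X(v-v').
\end{equation}
The algorithm computes $\theta_0$ and then runs in phases, starting at level $0$.

\begin{tbox}
\textbf{A phase starting at level $t$.}
\begin{enumerate}[leftmargin=*]
\item In one pass, find the two largest values of $\ip{\theta_t}{\cdot}$. If $|A_t|=1$, output its member.
\item In $O(1)$ passes, build a list of \textbf{probes} $v\in\mathbb R^d$ as in Section~\ref{sec:probes}. Also apply Lemma~\ref{lem:span} to $\{(1,x):x\in A_t\}$, and let $W\subseteq A_t$ be the selected arms.
\item In one pass, compute $\gap_{A_t}(v)$ for every probe $v$.
\item Compute $\theta_{t'}$ for $t'=t+1,t+2,\dots$. Stop at the first $t'$ for which no probe satisfies
\begin{equation}\label{eq:test}
\gap_{A_t}(v)+\wid_W(\theta_{t'}-v)\le5\eps_{t'}.
\end{equation}
The next phase starts at level $t'$. The \textbf{gain} of this phase is $t'-t$.
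\end{enumerate}
\end{tbox}

Correctness and the sample bound do not depend on how the probes are chosen.

\begin{lemma}\label{lem:safe}
The algorithm outputs $x^*$ after $d^{O(1)}\Delta^{-2}\log\log(8/\Delta)$ pulls.
\end{lemma}

\begin{proof}
Given $z$, let $\mu$ be the midpoint of the range of $\ip{z}{\cdot}$ on $W$. Applying the functional $(-\mu,z)$ to the combinations in Lemma~\ref{lem:span} gives $\wid_{A_t}(z)\le2D\wid_W(z)$. So if~\eqref{eq:test} holds, then by~\eqref{eq:lip},
\[
\Delta\le\gap_{A_t}(\theta)\le\gap_{A_t}(v)+2D\wid_W(\theta_{t'}-v)+2\eps_{t'}\le12D\eps_{t'}.
\]
Similarly, if Step~1 does not stop, then $\Delta\le5\eps_t$ by~\eqref{eq:active}. Hence every estimate that is computed has $\eps_t\ge\Delta/(96D)$. Levels increase in every phase, so the algorithm stops, and its output is $x^*$ by~\eqref{eq:active}. The costs of the estimates grow geometrically, which gives the bound on pulls.
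\end{proof}

Let $t^*$ be the first level with $\eps_{t^*}<\Delta$. Then $t^*\le\min\{L,\log(4/\Delta)\}$. Call a phase \emph{regular} if it reaches Step~4 and ends at a level below $t^*$. A phase that starts above $t^*$ stops in Step~1, so at most three phases are not regular. Call a probe \emph{$\omega$-accurate} if $\wid_{A_t}(v-\theta)\le\eps_{t+\omega}$.

\begin{lemma}\label{lem:gain}
A regular phase with an $\omega$-accurate probe has gain at least $\omega$.
\end{lemma}

\begin{proof}
Let $t<t'\le t+\omega$ with $t'<t^*$. Then $\Delta\le\eps_{t'}$, so a second-best arm is in $A_t$ and $\gap_{A_t}(\theta)=\Delta$. For the accurate probe, \eqref{eq:lip} gives $\gap_{A_t}(v)\le2\eps_{t'}$. Also $\wid_W(\theta_{t'}-v)\le2\eps_{t'}+\eps_{t+\omega}\le3\eps_{t'}$. So~\eqref{eq:test} holds, and the phase does not end at $t'$.
\end{proof}

\subsection{Constructing the Probes}\label{sec:probes}

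The first probes are found by brute force. Let $\gamma_0=\max\{1,\lfloor b/d\rfloor\}$. If $b\ge d$, include an $(\eps_{t+\gamma_0}/2)$-net, in $\ell_1$, of the $\ell_1$-ball of radius $\eps_t$ around $\theta_t$. Such a net needs at most $(1+4\cdot8^{\gamma_0})^d\le\kappa^2$ points, and one of them is $\gamma_0$-accurate. Thus, for any $b$, every regular phase has gain at least $\gamma_0$.

The remaining probes come from the arms. Let $\omega_0=10b$. The \emph{scales} are the numbers $\omega_0,2\omega_0,4\omega_0,\dots$ that do not exceed $\max\{\omega_0,L\}$. All scales are processed in parallel. Fix a scale $\omega$, and put
\[
F=8^\omega\ge\kappa^{10},\qquad w=F^{-4},\qquad p=6d,\qquad m=\kappa^{10},\qquad\zeta=\kappa^{-4}.
\]
The \emph{cell} of an arm $x$ is $(1,w\lfloor x/w\rfloor)\in[-1,1]^D$, with the floor taken coordinatewise. Let $\cC_t$ be the set consisting of the cells of the arms in $A_t$ and the $D$ coordinate vectors multiplied by $w$. These sets decrease with $t$. They lie in a fixed universe of size at most $(2/w+1)^d+D\le F^{5d}$.

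For each scale we maintain a matrix $M$ of determinant one, initially the identity. Write $\hat c=Mc/\|Mc\|$, and define the potential
\[
\Psi=\sum_{c\in\cC_t}\|Mc\|^p.
\]

\begin{tbox}
\textbf{Probes of scale $\omega$ in a phase starting at level $t$.}
\begin{enumerate}[leftmargin=*]
\item Draw a \textbf{pool} $c_1,\dots,c_m\in\cC_t$ independently from $\pi(c)=\|Mc\|^p/\Psi$, using Lemma~\ref{lem:sample} with $\beta=1/(m\kappa)$.
\item In one more pass, find the \textbf{representative} of each cell in the pool. This is an arm of $A_t$ in that cell which maximizes $\ip{\theta_t}{\cdot}$.
\item If the pool spans $\mathbb R^D$, draw $\kappa^4$ independent $D$-element subsets $S\subseteq[m]$, each with probability proportional to $\det(\hat c_i:i\in S)^2$.
\item For each $S$ that includes a cell, let $X$ be the representatives of its cells. Add a probe $v$ that minimizes $\wid_X(v)$ subject to $\|v-\theta_t\|_1\le\eps_t$.
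\item Let $\widehat\Sigma=\frac Dm\sum_i\hat c_i\hat c_i^\top$ and $G=\widehat\Sigma+\zeta I$. If $\det G\le1/\kappa$, \textbf{rescale}:
\[
M\leftarrow(\det G)^{1/(pD)}\,G^{-1/p}M.
\]
\end{enumerate}
\end{tbox}

Call $c$ a \emph{survivor} if $c\in\cC_{t+4\omega}$. The algorithm does not know the survivors, but they are determined by the estimates we fixed. Using the matrix $M$ from the start of the phase, define
\[
\Sigma=D\sum_{c\in\cC_t}\pi(c)\,\hat c\hat c^\top,\qquad
\Sigma'=D\sum_{c\in\cC_{t+4\omega}}\pi(c)\,\hat c\hat c^\top,\qquad
\widehat\Sigma'=\frac Dm\sum_{i:\,c_i\in\cC_{t+4\omega}}\hat c_i\hat c_i^\top.
\]
Let $R=\max_{c\in\cC_t}\|Mc\|$. The pool is \emph{typical} if
\[
\|\widehat\Sigma-\Sigma\|\le\zeta,\qquad\|\widehat\Sigma'-\Sigma'\|\le\zeta,\qquad\text{and}\qquad\|Mc_i\|\ge R/F\ \text{ for all }i.
\]

Given the past, the pool is typical with probability at least $1-4/\kappa$. To see this, note that passing to exact samples from $\pi$ costs $m\beta=1/\kappa$. Each of the two matrix errors then has expected squared Frobenius norm at most $D^2/m$. So each exceeds $\zeta$ with probability at most $D^2/\kappa^2\le1/\kappa$. The last condition fails with probability at most $mF^{5d}F^{-p}\le1/\kappa$.

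We call the phase \emph{stable} at scale $\omega$ if $\det\Sigma'\ge\kappa^{-3}$, and \emph{unstable} otherwise.

\subsection{The Stable Case}

\begin{lemma}\label{lem:stable}
If a phase is stable at scale $\omega$ and its pool is typical, then with probability at least $1-1/\kappa$ it has an $\omega$-accurate probe.
\end{lemma}

\begin{proof}
\textbf{Finding a good subset.} Write $\det S=\det(\hat c_i:i\in S)$. By Lemma~\ref{lem:det}, we have $\det\widehat\Sigma'\ge\kappa^{-3}-8D\zeta\ge\kappa^{-3}/2$. In particular, the pool spans $\mathbb R^D$. Also $\det\widehat\Sigma\le1$, since $\tr\widehat\Sigma=D$. By the Cauchy--Binet formula, $S$ consists of survivors with probability
\[
\det\widehat\Sigma'/\det\widehat\Sigma\ge\kappa^{-3}/2.
\]

Call $S$ \emph{improvable} if exchanging one of its indices multiplies $|\det S|$ by more than $\kappa^8$. Map each improvable set to such an improvement. Every set has at most $Dm$ preimages, so $S$ is improvable with probability at most $Dm\kappa^{-16}\le\kappa^{-3}/4$.

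Thus, except with probability $(1-\kappa^{-3}/4)^{\kappa^4}\le1/\kappa$, some drawn $S$ consists of survivors and is not improvable. Fix this $S$.

\textbf{The subset controls every active cell.} By Cramer's rule, each $\hat c_i$ in the pool has coefficients of absolute value at most $\kappa^8$ in the basis indexed by $S$. Since $\widehat\Sigma\succeq\widehat\Sigma'$, Lemma~\ref{lem:det} gives $\lambda_{\min}(\widehat\Sigma)\ge\kappa^{-3}/16$. So for every $y$,
\[
\|y\|^2\le16\kappa^3\,y^\top\widehat\Sigma y\le16\kappa^3D\,(D\kappa^8)^2\max_{i\in S}\ip{y}{\hat c_i}^2\le F^2\max_{i\in S}\ip{y}{\hat c_i}^2.
\]
Given $u\in\mathbb R^D$, take $y=M^{-\top}u$. Then $|\ip{u}{c}|\le R\|y\|$ for $c\in\cC_t$, while typicality gives $|\ip{y}{\hat c_i}|\le(F/R)|\ip{u}{c_i}|$. Therefore
\begin{equation}\label{eq:control}
\max_{c\in\cC_t}|\ip{u}{c}|\le F^2\max_{i\in S}|\ip{u}{c_i}|\qquad\text{for all }u\in\mathbb R^D.
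\end{equation}
Taking $u$ to be the first coordinate vector shows that $S$ includes a cell, because $F^2w<1$. Let $X$ and $v$ be the representatives and the probe of $S$.

\textbf{The representatives are nearly tied.} Let $x\in X$. Its cell contains an arm $x'\in A_{t+4\omega}\subseteq A_t$, and $\reg(x')\le5w\eps_t$ by~\eqref{eq:active}. By the choice of $x$,
\[
\ip{\theta}{x'-x}\le\ip{\theta-\theta_t}{x'-x}\le\eps_t\|x'-x\|_\infty\le w\eps_t.
\]
Hence $\reg(x)\le6w\eps_t$ for every $x\in X$, and so $\wid_X(\theta)\le6w\eps_t$. The vector $\theta$ is feasible in the minimization that defines $v$. It follows that $z=v-\theta$ satisfies $\wid_X(z)\le12w\eps_t$ and $\|z\|_1\le2\eps_t$.

\textbf{The probe is accurate.} Fix $x_0\in X$ and let $u=(-\ip{z}{x_0},z)$, so that $\|u\|_\infty\le2\eps_t$. For an arm $x$ with cell $c$,
\[
|\ip{u}{c}-\ip{z}{x-x_0}|\le2w\eps_t.
\]
Thus $|\ip{u}{c_i}|\le14w\eps_t$ for every $i\in S$, whether $c_i$ is a cell or a scaled coordinate vector. By~\eqref{eq:control}, every $x\in A_t$ has $|\ip{z}{x-x_0}|\le16F^2w\eps_t$. We conclude that
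\[
\wid_{A_t}(z)\le32F^{-2}\eps_t\le\eps_t/F=\eps_{t+\omega}.\qedhere
\]
\end{proof}

At most $L+1$ phases get past Step~1, and there are at most $L$ scales. So, except with probability $5L(L+1)/\kappa<0.005$, all pools are typical and the conclusion of Lemma~\ref{lem:stable} holds whenever it applies. We assume this from now on.

\subsection{The Unstable Case}

We charge unstable phases to the potential of their scale. A \emph{drop} is a decrease of $\Psi$ by a factor of at least $\kappa^{1/D}$.

\begin{lemma}\label{lem:pot}
The potential of scale $\omega$ never increases, and every rescaling causes a drop. At most $36dD\omega/b$ disjoint periods of the execution contain a drop.
\end{lemma}

\begin{proof}
Moving to a higher level only removes terms from $\Psi$. Consider a rescaling from $M$ to $M'$, and note that $\det M'=1$. Since $\hat c$ is a unit vector and $p\ge2$, Jensen's inequality in the eigenbasis of $G$ gives
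\[
\|G^{-1/p}\hat c\|^p=(\hat c^\top G^{-2/p}\hat c)^{p/2}\le\hat c^\top G^{-1}\hat c.
\]
Typicality gives $\Sigma\preceq G$. Hence
\[
\sum_{c\in\cC_t}\|M'c\|^p\le(\det G)^{1/D}\cdot\Psi\cdot\frac{\tr(G^{-1}\Sigma)}D\le\kappa^{-1/D}\Psi.
\]

Initially $\Psi\le F^{5d}D^{p/2}\le F^{2p}$. By Hadamard's inequality, some column of $M$ always has norm at least one. The scaled coordinate vectors therefore keep $\Psi\ge w^p=F^{-4p}$. So the number of disjoint drops is at most $6pD\log F/\log\kappa=36dD\omega/b$.
\end{proof}

\begin{lemma}\label{lem:slow}
For every scale $\omega$ and every $1\le\gamma\le\omega$, the number of regular phases with gain in $[\gamma,\omega)$ is $O\big(\frac\omega\gamma\cdot\frac{d^2\omega}b\big)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:gain} and~\ref{lem:stable}, all these phases are unstable at scale $\omega$. List them in order, and split the list into blocks of $\lceil4\omega/\gamma\rceil+1$ phases, with at most one incomplete block. By Lemma~\ref{lem:pot}, it suffices to show that $\Psi$ drops during each complete block.

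Let the first and last phases of a block start at levels $t$ and $t''$. Then $t''\ge t+4\omega$. If $M$ is rescaled in either of these phases or at any time between them, we are done.

Otherwise $M$ stays fixed. Let $\Psi,\Sigma'$ refer to the first phase. Let $\Psi'',\Sigma'',G''$ be the values of $\Psi,\Sigma,G$ in the last phase. The last phase does not rescale, so $\det G''>1/\kappa$. As $\|G''-\Sigma''\|\le2\zeta$, Lemma~\ref{lem:det} gives
\[
\det\Sigma''\ge1/\kappa-16D\zeta\ge\kappa^{-2}.
\]
On the other hand, $\cC_{t''}\subseteq\cC_{t+4\omega}$ implies $\Psi''\Sigma''\preceq\Psi\Sigma'$. The first phase is unstable, so $\det\Sigma'<\kappa^{-3}$. Taking determinants gives $(\Psi''/\Psi)^D<1/\kappa$, which is a drop.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
The events we assumed hold together with probability at least $0.99$. Lemma~\ref{lem:safe} gives correctness and the sample bound.

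\textbf{Passes.} Each phase takes $O(1)$ passes, so we count regular phases. Let $\omega^*$ be the largest number of the form $2^i\omega_0$, $i\ge0$, that is at most $\max\{\omega_0,\sqrt{bt^*}/d\}$. If $\omega^*>\omega_0$, then $(\omega^*)^2\le bt^*\le\omega^*t^*$, so $\omega^*\le L$. Thus $\omega^*$ is a scale. We split the phases by their gain.
\begin{itemize}
\item At most $t^*/\omega^*\le2d\sqrt{t^*/b}$ phases have gain at least $\omega^*$.
\item For each scale $\omega_0<\omega\le\omega^*$, Lemma~\ref{lem:slow} allows $O(d^2\omega/b)$ phases with gain in $[\omega/2,\omega)$. These bounds sum to $O(d\sqrt{t^*/b})$.
\item The remaining phases have gain in $[\gamma_0,\omega_0)$. By Lemma~\ref{lem:slow}, they number $O(d^2b/\gamma_0)=O(d^2\min\{d,b\})$.
\end{itemize}

\textbf{Memory.} Abort if the level ever exceeds $L+\log(96D)$. By the proof of Lemma~\ref{lem:safe}, this does not happen under~\eqref{eq:est}. Each arm, cell, estimate and sampler takes $\poly(d,L,b)$ bits, and the whole execution selects $\kappa^{O(1)}$ of them. We keep them all, along with the subsets $S$. The matrices $M$ and the probes are functions of these data, and are recomputed when needed. The value $\gap_{A_t}(v)$ is maintained by storing the two leading arms for $v$. So no real numbers are stored, and $\kappa^{c_1}$ bits suffice for a universal $c_1$.

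Choose $\kappa$ to be the largest power of $8$ with $\kappa^{c_1}\le s$. For large enough $c'$, this satisfies $\kappa\ge(10dL)^3$ and $b=\Theta(\log s)$. Since $t^*\le\log(4/\Delta)$, the theorem follows.
\end{proof}

\begin{remark}\label{rem:simple}
Section~\ref{sec:cert} also gives the two simple upper bounds quoted in the introduction. If $\Delta$ is known, change coordinates, compute one estimate with $\Delta/16\le\eps_t<\Delta/2$, and maximize $\ip{\theta_t}{\cdot}$ in a second pass.

If $\Delta$ is unknown, let $C\ge(d\log L)^{c_2}$ for a large constant $c_2$, and let $r=\lfloor\frac14\log_8C\rfloor$. Run only Step~1, at the levels $0,r,2r,\dots$, capped at $L+1$. A level $t$ is left only if $\Delta\le5\eps_t$. So the number of pulls is $O(d^5\log(dL)\sqrt C/\Delta^2)\le C/\Delta^2$. This takes $O(1+L/\log C)$ passes and $\poly(d,L)$ bits, which matches Corollary~\ref{cor:lb} whenever $d\ge L\log s/\log^2C$.
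\end{remark}

\appendix
\section{Missing Proofs in Section~\ref{sec:tools}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Maintain a linearly independent list, initially empty. If an arriving vector is outside its span, append the vector. If it is in the span and has a coefficient of absolute value above $2$, exchange it for the corresponding member. Let $W$ consist of all vectors that have ever been in the list. Every vector has the required form just after it is processed, and $W$ only grows.

While the list has $r$ members, its $r$-dimensional volume is at most $D^{r/2}$. The volume is also at least $U^{-r}$, because the Gram determinant is a positive multiple of $U^{-2r}$. Each exchange more than doubles the volume. So there are at most $r\log(U\sqrt D)$ exchanges for each $r\le D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We use the following theorem of Indyk~\cite{Ind01}, with the universe padded by a factor $O(1/\alpha)$. For a universe of size $N'$ and $0<\alpha\le1/2$, there is a random hash function, described by $O(\log(1/\alpha)\log(N'/\alpha))$ bits, under which each element of any fixed set $X$ is the unique minimizer with probability $(1\pm\alpha)/|X|$.

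Let $f$ be the weight function. In the first pass, find a heaviest element $c^*$. In the second pass, replace each arriving $c$ by the pairs $(c,i)$ for $1\le i\le\lfloor(2N/\beta)f(c)/f(c^*)\rfloor$. Keep the pair with the least hash value, using $\alpha=\beta/2$, and output its first component. Repetitions have no effect. Rounding removes at most $N$ from a total weight of at least $2N/\beta$. So rounding and hashing each contribute at most $\beta/2$ to the total variation distance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $X$ be positive semidefinite with trace at most $D+1$. By the AM--GM inequality, any $D-1$ of its eigenvalues have product at most $(\frac{D+1}{D-1})^{D-1}\le e^2<8$. This proves the second claim, and shows that the adjugate satisfies $\|\mathrm{adj}(X)\|\le8$. Along the segment from $A$ to $B$, the derivative of the determinant is $\tr(\mathrm{adj}(X)(B-A))$. Its absolute value is at most $8D\|A-B\|$, which proves the first claim.
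\end{proof}

\end{document}
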